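\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Ts}{\mathcal{T}}
\newcommand{\Ls}{\mathcal{L}}
\newcommand{\Cs}{\mathcal{C}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\title{Causal Reformulations of Non-Stationary Linear-Quadratic Mean-Field Games:\\ Tight Factor-Two Hardness Beyond Contraction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many state variables must be added to make a non-stationary, discrete-time linear-quadratic mean-field game (LQ-MFG) causal. Zaman, Zhang, Miehling and Ba\c{s}ar showed that, under a contraction condition $T_P<1$, the equilibrium mean field in $\RR^m$ is generated by a linear system of order $m$. They built a reinforcement learning (RL) algorithm on this fact. We keep their equilibrium equation and let each agent track a linear image $\Gamma\bar Z_t$ of the mean field. Their model is $\Gamma=I$, and their contraction argument holds for every $\Gamma$. Whenever an equilibrium exists, there is one of order at most $2m$. We prove that this factor of two is optimal as soon as the contraction condition is relaxed. For every fixed $\eta\in(0,1]$, among games with $\|\Gamma-I\|\le\eta$ and $T_P\le1+\eta$, it is NP-hard to distinguish those having a stable equilibrium law $\bar Z_{t+1}=F\bar Z_t$ from those in which every exact equilibrium from a given initial mean has order above $(2-\eta)m$. At order $m$ the hardness survives approximation: finding such an $F$ to a constant accuracy, depending only on $\eta$, is NP-hard even when the model is known and $F$ is promised to exist. The hard games have $\Gamma\ne I$ and multiple equilibria.
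\end{abstract}

\section{Introduction}

Mean-field games (MFGs) \cite{hcm,ll} replace the interaction among many agents by the interaction of one agent with the population average. This makes them attractive for multi-agent reinforcement learning (RL), because the size of the learning problem no longer grows with the number of agents. Linear-quadratic MFGs (LQ-MFGs) \cite{hcm,bsyy,mb} are the usual test case. Their equilibrium equations are linear, and one expects them to be computationally easy.

When the mean field varies with time, an agent's best response is a tracking controller that depends on the whole future of the mean field. An RL algorithm needs a Markov state instead. Zaman, Zhang, Miehling and Ba\c{s}ar \cite{src} reconcile the two. They show that if an explicit constant $T_P$ is less than one, then the equilibrium mean field obeys $\bar Z_{t+1}=F^*\bar Z_t$. Appending its $m$ coordinates to the agent's state turns tracking into a causal regulation problem, and they propose an actor-critic algorithm that learns $F^*$.

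The same reformulation works with any autonomous linear system whose output is the mean field, at the price of appending that system's state. We call the least dimension of such a system the \emph{order} of the trajectory. One might hope that contraction only serves the convergence proof, and that a better algorithm would find an equilibrium of order $m$, or close to $m$, whenever there is one. We show that this fails in the standard model where agents track $\Gamma\bar Z_t$ for a matrix $\Gamma$ \cite{bsyy,ch}. It fails arbitrarily near the model $\Gamma=I$ of \cite{src} and arbitrarily near its assumption $T_P<1$.

\vspace{5pt}
\noindent\textbf{Contribution.}
Order $2m$ always suffices when an equilibrium exists (Proposition~\ref{prop:easy}). Fix $\eta\in(0,1]$ and consider games with $\|\Gamma-I\|\le\eta$ and $T_P\le1+\eta$. We prove three lower bounds.
({\bf 1}) In every dimension $m\ge10$ there are a game and an initial mean from which equilibria exist and all have order at least $2m-16$ (Corollary~\ref{cor:example}).
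({\bf 2}) It is NP-hard to distinguish games with a stable equilibrium law $\bar Z_{t+1}=F\bar Z_t$ from games whose equilibria from a given initial mean all have order above $(2-\eta)m$ (Theorem~\ref{thm:order}). Unless P${}={}$NP, an efficient exact reformulation must therefore nearly double the mean-field state on some games where no doubling is needed.
({\bf 3}) Finding $F$ to a constant accuracy is NP-hard, and so is finding a matrix in the unit ball with inverse-polynomial fixed-point residual (Theorem~\ref{thm:approx}). Thus, for general $\Gamma$, no polynomial-time algorithm extends the guarantee of \cite[Thm.~1]{src} to $T_P\le1+\eta$, unless NP${}={}$RP.

The first two bounds concern exact equilibria. All three concern the equilibrium equation of \cite{src}, which governs the transient of the mean field. They do not concern the average-cost Nash gap, which ignores that transient. The hard games have $\Gamma\neq I$ and many equilibria, and Proposition~\ref{prop:easy} explains why these features appear.

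\vspace{5pt}
\noindent\textbf{Related Work.}
RL for stationary LQ-MFGs was analyzed in \cite{fu}. Non-stationary equilibria were computed in \cite{acc} and learned in \cite{src}, with an extension to several populations in \cite{multi}. These works prove upper bounds under contraction conditions. Chen and Huang \cite{ch} avoid contraction in continuous time, assuming that the forward-backward system has exactly $m$ stable modes and that they span a graph subspace. Our games have more stable modes. In rational expectations models this is the indeterminate case \cite{bk}, where one often selects a solution with a minimal set of state variables \cite{mcc}. The correspondence between solutions of polynomial matrix equations and invariant subspaces is classical \cite{glr}, and it guides our construction.

Yardim, Goldman and He \cite{ygh} prove PPAD-completeness for finite-state MFGs, where finding any equilibrium is hard. In our games an equilibrium is easy to find, and the difficulty is to find one with a small Markov state. This is closer in spirit to the hardness of equilibria with prescribed properties \cite{gz}. Hardness results for restricted controllers are surveyed in \cite{bt}, and \cite{bs,liu} are recent results on static output feedback. Olshevsky \cite{ol} encoded hitting sets in the modes of a linear system to study actuator placement, and we use an encoding of that kind as well. Our gap comes from Holmerin's theorem on hypergraphs \cite{hol}. We know of no earlier inapproximability result for the order of a mean-field equilibrium.

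Section~\ref{sec:model} describes the game and the cases where a small order is available. Section~\ref{sec:construction} constructs the hard games, Section~\ref{sec:analysis} proves the lower bounds, and Section~\ref{sec:conc} concludes.

\section{Linear-Quadratic Mean-Field Games}
\label{sec:model}

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm. A generic agent has state $Z_t\in\RR^m$, control $U_t\in\RR^p$ and dynamics
\[
Z_{t+1}=AZ_t+BU_t+W_t,\qquad \EE Z_0=\nu_0,
\]
with i.i.d.\ centered Gaussian noise. Given a bounded mean-field trajectory $\bar Z$, its cost is
\[
\limsup_{T\to\infty}\frac1T\sum_{t=0}^{T-1}\EE\big[\|Z_t-\Gamma\bar Z_t\|_{C_Z}^2+\|U_t\|_{C_U}^2\big].
\]
We assume that $C_Z\ge0$, $C_U>0$, $(A,B)$ is controllable and $(A,C_Z^{1/2})$ is observable. Let $P>0$ solve the Riccati equation
\begin{equation}\label{eq:dare}
P=A^TPA+C_Z+A^TPBG_PPA,
\end{equation}
where $G_P=-(C_U+B^TPB)^{-1}B^T$. The matrix $H_P=A^T(I+PBG_P)$ is stable. The optimal tracking controller is
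\begin{equation}\label{eq:lqt}
\begin{aligned}
U_t&=G_PPAZ_t+G_P\lambda_{t+1},\\
\lambda_t&=-\textstyle\sum_{s\ge0}H_P^sC_Z\Gamma\bar Z_{t+s}.
\end{aligned}
\end{equation}
An average cost is unchanged by transient modifications of the control, so it has many minimizers. As in \cite{src,mb}, the best response always means \eqref{eq:lqt}. Averaging the closed loop gives the following notion.

\begin{definition}
An \emph{equilibrium from $\nu_0$} is a bounded sequence with $\bar Z_0=\nu_0$ and, for $t\ge0$,
\begin{equation}\label{eq:mfe}
\bar Z_{t+1}=H_P^T\bar Z_t-BG_P\sum_{s\ge0}H_P^sC_Z\Gamma\bar Z_{t+s+1}.
\end{equation}
A \emph{linear equilibrium} is a matrix $F\in\RR^{m\times m}$ such that $(F^t\nu_0)_{t\ge0}$ is an equilibrium for every $\nu_0$.
\end{definition}

Equivalently, a linear equilibrium is a power-bounded fixed point of
\[
\Ts(F):=H_P^T-BG_P\sum_{s\ge0}H_P^sC_Z\Gamma F^{s+1}.
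\]
For $\Gamma=I$, this is the operator that the algorithm of \cite{src} iterates approximately.

\begin{definition}
A \emph{generator} of dimension $d$ for a vector sequence is a representation of it as $(CF^t\xi)_{t\ge0}$ with $F\in\RR^{d\times d}$. The \emph{order} of the sequence is the least such $d$, or $\infty$ if there is none.
\end{definition}

Given a generator of $\bar Z$, the tracking problem is a state-feedback problem in the augmented state $(Z_t,F^t\xi)\in\RR^{m+d}$. The assumption of \cite{src}, with $\Gamma$ inserted, reads as follows.

\begin{assumption}\label{asm}
$\displaystyle T_P:=\|H_P\|+\frac{\|BG_P\|\,\|C_Z\Gamma\|}{(1-\|H_P\|)^2}<1$.
\end{assumption}

The next proposition collects the upper bounds against which our results should be read. Part (i) is the argument of \cite[Prop.~1]{src}, and the others follow from standard linear systems theory.

\begin{proposition}\label{prop:easy}
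(i) Under Assumption~\ref{asm}, $\Ts$ is a contraction of the unit ball with modulus at most $T_P$. Its fixed point generates the only equilibrium from each $\nu_0$.

(ii) A linear equilibrium exists if there is exactly one equilibrium from each $\nu_0$. It also exists if $\Gamma=I$ and $A$ has no eigenvalue on the unit circle.

(iii) In any game, if there is an equilibrium from $\nu_0$, then there is one of order at most $2m$.
\end{proposition}

\begin{proof}
(i) Put $h=\|H_P\|$ and $g=\|BG_P\|\|C_Z\Gamma\|$. On the unit ball, $\|\Ts(F)\|\le h+g/(1-h)\le T_P$. The inequality $\|F_1^{s+1}-F_2^{s+1}\|\le(s+1)\|F_1-F_2\|$ gives the modulus $g/(1-h)^2$. By \eqref{eq:mfe}, the sup norm of the difference of two equilibria from $\nu_0$ is at most $T_P$ times itself, so it is zero.

(ii) Equation \eqref{eq:mfe} is linear and time-invariant. Under uniqueness, the map $\nu_0\mapsto\bar Z_1$ is therefore a matrix $F$, and $\bar Z_{t+1}=F\bar Z_t$ for all $t$.

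In the second case, the Riccati equation with zero state weight has a stabilizing solution $P_0\ge0$ \cite[Ch.~13]{lr}. Its closed-loop matrix $F$ satisfies $(I+NP_0)F=A$ and $P_0=A^TP_0F$, where $N=BC_U^{-1}B^T$. Put $X=P-P_0$. Multiplying $(I+NP)F=A+NXF$ by $(I+NP)^{-1}=I+BG_PP$ gives $F=H_P^T-BG_PXF$. Since $A^TPH_P^T=P-C_Z$,
\[
H_PXF=A^TXF+A^TP(H_P^T-F)=X-C_Z.
\]
Hence $X=\sum_sH_P^sC_ZF^s$ and $F=\Ts(F)$.

(iii) Equilibria correspond to bounded solutions of
\begin{align*}
\bar Z_{t+1}-BG_P\lambda_{t+1}&=H_P^T\bar Z_t,\\
H_P\lambda_{t+1}&=\lambda_t+C_Z\Gamma\bar Z_t,
\end{align*}
a first-order system in $2m$ variables. The real Kronecker form \cite[Ch.~XII]{gan} splits it into three kinds of blocks: explicit systems $\xi_{t+1}=F_0\xi_t$, blocks whose only solution is zero, and chains $\xi^i_{t+1}=\xi^{i+1}_t$ for $i<r$ in which $\xi^r$ is free. Take a bounded solution. In each chain, keep the initial value and reset $\xi^r_t=0$ for $t\ge1$. The result is a bounded solution with the same initial value, and it obeys an explicit linear recursion in $\RR^{2m}$.
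\end{proof}

Our lower bounds hold in the following class. We fix a rational $\eta\in(0,1]$ for the rest of the paper.

\begin{definition}
A game is \emph{$\eta$-close} if its matrices are rational, $C_Z=I$, $C_U$ is a multiple of $I$, $A$ is nilpotent, and
\[
\|A\|\le\eta,\qquad\|\Gamma-I\|\le\eta,\qquad T_P\le1+\eta.
\]
\end{definition}

\section{Hard Instances of Non-stationary LQ-MFGs}
\label{sec:construction}

We first show that a large family of difference equations occur as equilibrium equations of $\eta$-close games. We then choose equations that encode a hitting-set problem.

Consider $p$ scalar signals. Signal $i$ has a \emph{depth} $k_i\ge1$ and values $y^i_t$ for $t\ge-k_i$. It also has one equation,
\begin{equation}\label{eq:sys}
\sum_{j=1}^p\ \sum_{h=-k_j}^{k_i}\gamma_{ijh}\,y^j_{t+h}=0,\qquad t\ge1.
\end{equation}
The coefficients are rational and not all zero. The \emph{window} $Y_t\in\RR^m$, where $m=\sum_i(k_i+1)$, has entries $Y_t^{i,a}=y^i_{t-a}$ for $0\le a\le k_i$.

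Let $\rho\in(0,1/10]$ be rational. In terms of the standard basis, define $Be_i=e_{i,0}$, $Ae_{i,a}=\rho e_{i,a+1}$ for $a<k_i$, and $Ae_{i,k_i}=0$. Let $E\in\RR^{m\times m}$ have the entries
\begin{align*}
E_{(i,h),(j,0)}&=\rho^{-2h}\gamma_{ijh}&&(h\ge0),\\
E_{(i,0),(j,-h)}&=\gamma_{ijh}&&(h<0),
\end{align*}
and zeros elsewhere. Let $\bar E$ be its largest absolute row or column sum, so that $\|E\|\le\bar E$. With $\sigma=\rho/\bar E$, set
\begin{equation}\label{eq:game}
C_Z=I,\quad C_U=\rho I,\quad\Gamma=I+\rho BB^T-\sigma E.
\end{equation}
The controllability and observability assumptions hold.

\begin{lemma}\label{lem:realize}
This game has $\|A\|=\rho$, $\|\Gamma-I\|\le2\rho$ and $T_P\le1+5\rho$. A sequence satisfies \eqref{eq:mfe} if and only if $\bar Z_t=\rho^tY_t$, where the $Y_t$ are the windows of a solution of \eqref{eq:sys}.
\end{lemma}

\begin{proof}
The matrix $P=\sum_s(A^T)^sA^s$ is diagonal and $B^TPA=0$. Hence $P$ solves \eqref{eq:dare}, $H_P=A^T$, and
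\[
-BG_P=B\operatorname{diag}(\rho+\pi_i)^{-1}B^T,\qquad\pi_i=\sum_{s=0}^{k_i}\rho^{2s}.
\]
In particular, the sum in \eqref{eq:mfe} is finite. The bound on $\Gamma-I$ is immediate, and
\[
T_P\le\rho+\frac{1+2\rho}{(1+\rho)(1-\rho)^2}\le\rho+\frac{1+\rho}{(1-\rho)^2}\le1+5\rho.
\]

Write an arbitrary sequence as $\bar Z_t=\rho^tY_t$. For $t\ge1$, let $\rho^t\delta_t$ be the left side minus the right side of \eqref{eq:mfe} at time $t-1$. Substituting \eqref{eq:game} gives
\begin{equation}\label{eq:def1}
\delta_t^{i,a}=Y_t^{i,a}-Y_{t-1}^{i,a-1}\qquad(a\ge1)
\end{equation}
and
\begin{multline}\label{eq:def0}
(\rho+\pi_i)\,\delta_t^{i,0}=\sum_{s=0}^{k_i}\rho^{2s}\big(Y_t^{i,0}-Y_{t+s}^{i,s}\big)\\
+\sigma\sum_j\Big(\sum_{h\ge0}\gamma_{ijh}Y_{t+h}^{j,0}+\sum_{h<0}\gamma_{ijh}Y_t^{j,-h}\Big).
\end{multline}
The quantities \eqref{eq:def1} vanish exactly when the $Y_t$ are the windows of some signals. In that case the first sum in \eqref{eq:def0} is zero, and the rest is $\sigma$ times the left side of \eqref{eq:sys}.
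\end{proof}

The single-agent problem in these games is trivial. The feedback gain $G_PPA$ is zero, and in equilibrium the control is the deterministic sequence $U_t=B^T\bar Z_{t+1}$. Each $U_t$ affects only finitely many stage costs, and \eqref{eq:lqt} is the unique minimizer of their expected sum.

We now specify the equations. A \emph{clause system} has parameters $n\ge1$, $b\in\{1,2\}$ and $\kappa\ge1$, and we put $k=b\kappa$. Its \emph{symbols} are the pairs $\ell=(v,q)\in[n]\times[2b]$, arranged in \emph{groups} $V_v=\{v\}\times[2b]$. It has a family $\Cs$ of nonempty sets of symbols, called \emph{clauses}. A \emph{hitting set} is a set of symbols that meets every clause.

Number the clauses containing $\ell$ by $j=1,\dots,d_\ell$, and let $j(\ell,c)$ be the number given to $c$. Let $\Delta\ge2$ be an integer bounding all $d_\ell$ and all clause sizes. Put
\[
\mu_{(v,q)}=q+\frac{v}{2n},\qquad\chi_v(\zeta)=\prod_{\ell\in V_v}(\zeta-\mu_\ell)^\kappa.
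\]
The numbers $\mu_\ell$ lie in $[1,5]$. Any two differ by at least $1/(2n)$, and any two in the same group differ by at least $1$. The polynomial $\chi_v$ has degree $2k$.

There are three kinds of signals: $x^{\ell,j}$ of depth $1$ for $1\le j\le d_\ell$, $z^c$ of depth $1$ for $c\in\Cs$, and $w^v$ of depth $k$ for $v\in[n]$. We read $x^{\ell,j}$ as zero for $j>d_\ell$. With $S$ the forward shift, their equations for $t\ge1$ are
\begin{align}
x^{\ell,j}_{t+1}&=\mu_\ell x^{\ell,j}_t+x^{\ell,j+1}_t,\label{eq:x}\\
z^c_{t-1}&=\sum_{\ell\in c}x_t^{\ell,j(\ell,c)},\label{eq:z}\\
(\chi_v(S)w^v)_{t-k}&=\sum_{\ell\in V_v}x_t^{\ell,1}.\label{eq:w}
\end{align}
These have the form \eqref{eq:sys}. We abbreviate the first two as $x_{t+1}=Mx_t$ and $z_{t-1}=Dx_t$.

Equation \eqref{eq:x} does not tie $x_1$ to the past, so the population may switch the mode $\mu_\ell$ on or off. Equation \eqref{eq:z} forces it to switch on a symbol in every clause with $z^c_0\neq0$. Equation \eqref{eq:w} is resonant, and makes each such symbol cost at least $\kappa+1$ dimensions in any generator.

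The \emph{game of the clause system} is \eqref{eq:game} for these equations, with
\begin{equation}\label{eq:rho}
\rho=\frac{\eta}{2(10\Delta)^{k+1}}.
\end{equation}
It is $\eta$-close by Lemma~\ref{lem:realize}, and it can be written down in time polynomial in $k$ and the size of the clause system. Its dimension is
\begin{equation}\label{eq:m}
m=n(k+1)+2|\Cs|+2\sum_{c\in\Cs}|c|.
\end{equation}

\begin{lemma}\label{lem:exist}
In the game of a clause system, every solution of \eqref{eq:mfe} is bounded. There is an equilibrium from every $\nu_0$. For rational $\nu_0$, one such equilibrium has a generator of dimension at most $2m$ that is computable in polynomial time.
\end{lemma}

\begin{proof}
For $t\ge1$, each signal is a combination of finitely many sequences $t^j\mu_\ell^t$. Since $5\rho<1$, we have $\rho^tY_t\to0$.

The initial window fixes the values at times $t\le0$. Each $x^{\ell,j}$ appears in exactly one of the equations \eqref{eq:z}, so we can choose $x_1$ with $Dx_1=z_0$. Choose $w_1=\dots=w_k=0$. Equations \eqref{eq:x}--\eqref{eq:w} then determine a solution. They also give an explicit linear recursion for the vector $(Y_t,x_{t+1},w_{t+1},\dots,w_{t+k})$, whose dimension is $m+\sum_c|c|+nk\le2m$.
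\end{proof}

\section{Analysis}
\label{sec:analysis}

We relate the equilibria of these games to hitting sets, first for exact generators of any dimension and then for approximate fixed points of $\Ts$.

\subsection{Order of the equilibrium}

A hitting set that uses about half of each group gives a linear equilibrium.

\begin{proposition}\label{prop:complete}
Suppose that a hitting set $\Ls$ satisfies $\kappa|\Ls\cap V_v|\in\{k,k+1\}$ for all $v$. Then the game has a linear equilibrium $F$ with $\|F\|\le\eta/2$.
\end{proposition}

\begin{proof}
We give a linear rule $Y_{t+1}=\hat FY_t$ that solves \eqref{eq:x}--\eqref{eq:w} from every initial window. By Lemmas~\ref{lem:realize} and~\ref{lem:exist}, $F=\rho\hat F$ is then a linear equilibrium.

Let $\Pi$ be the projection onto the coordinates $x^{\ell,j}$ with $\ell\in\Ls$. It commutes with $M$. For each clause $c$, choose $\ell\in c\cap\Ls$ and let $Qe_c=e_{\ell,j(\ell,c)}$. Then $DQ=I$ and $\Pi Q=Q$. For $t\ge0$, set
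\begin{align*}
x_{t+1}&=M\Pi x_t+Q(z_t-DM\Pi x_t),\\
z_{t+1}&=DMx_{t+1}.
\end{align*}
This gives $Dx_{t+1}=z_t$, which is \eqref{eq:z}. For $t\ge1$ we have $\Pi x_t=x_t$ and $z_t=DMx_t$. Hence $x_{t+1}=Mx_t$, which is \eqref{eq:x}.

Fix a group $v$ and factor $\chi_v=\alpha\beta$, where $\alpha$ collects the factors with $\ell\in\Ls$. Its degree $a$ is $k$ or $k+1$. Let $x^v$ and $M_v$ be the parts of $x$ and $M$ that belong to $\Ls\cap V_v$. For $t\ge1$, the right side of \eqref{eq:w} equals $f^Tx^v_t$ for a $0$--$1$ vector $f$ with $\|f\|\le2$. Both $M_v$ and $\beta(M_v)$ are invertible. For $t\ge0$, define $w^v_{t+1}$ by
\[
(\alpha(S)w^v)_{t+1-a}=f^T\beta(M_v)^{-1}M_v^{k-a}x^v_{t+1}.
\]
This is a linear function of $Y_t$, because $\alpha$ is monic and $a\le k+1$. For $t\ge1$ it yields
\[
(\alpha(S)w^v)_{t-k}=f^T\beta(M_v)^{-1}x^v_t.
\]
Applying $\beta(S)$ gives \eqref{eq:w}.

It remains to bound the norm. Let $\|Y_t\|=1$. Since $\|M\|\le6$, $\|D\|\le\Delta$ and $\|Q\|\le1$, we have $\|x_{t+1}\|\le7+6\Delta\le10\Delta$ and $\|z_{t+1}\|\le60\Delta^2$. The matrix $\beta(M_v)^{-1}M_v^{k-a}$ is a product of $k$ factors $(M_v-\mu I)^{-1}$, each with $\mu$ at distance at least $1$ from the spectrum of $M_v$. The Jordan blocks of $M_v$ have size at most $\Delta$, so each factor has norm at most $\Delta$. The absolute values of the coefficients of $\alpha$ sum to at most $6^{k+1}$. Different groups use disjoint coordinates, so $\|w_{t+1}\|\le6^{k+1}+20\Delta^{k+1}$. The other entries of $Y_{t+1}$ are copied from $Y_t$. Therefore
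\[
\|\hat F\|\le1+10\Delta+60\Delta^2+6^{k+1}+20\Delta^{k+1}.
\]
This is at most $(10\Delta)^{k+1}$, and \eqref{eq:rho} completes the proof.
\end{proof}

In the other direction, every equilibrium determines a hitting set. Let $\nu^\circ$ be the initial window with $z^c_0=1$ for all clauses and all other entries zero.

\begin{proposition}\label{prop:sound}
Let $\tau$ be the least size of a hitting set. Every equilibrium from $\nu^\circ$ has order at least $(\kappa+1)\tau$, and so does its control sequence $U_t=B^T\bar Z_{t+1}$.
\end{proposition}

\begin{proof}
A generator of $\bar Z$ gives one of the same dimension for $U$, so it suffices to treat $U$. By \eqref{eq:x}, for $t\ge1$,
\[
x_t^{\ell,1}=\varphi_\ell(t)\mu_\ell^t,\qquad x^{\ell,j}=(S-\mu_\ell)^{j-1}x^{\ell,1},
\]
where the $\varphi_\ell$ are polynomials. Let $\Ls=\{\ell:\varphi_\ell\ne0\}$. Equation \eqref{eq:z} at $t=1$ shows that $\Ls$ is a hitting set.

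By \eqref{eq:w}, a power of $\chi_v(S)$ annihilates $w^v$ on $t\ge1$. Thus
\[
w_t^v=\sum_{\ell\in V_v}\psi_\ell(t)\mu_\ell^t
\]
for some polynomials $\psi_\ell$. If $\deg\psi_\ell<\kappa$, then $\chi_v(S)$ annihilates the term with index $\ell$. The sequences $t^j\mu_\ell^t$ are linearly independent, so \eqref{eq:w} forces $\deg\psi_\ell\ge\kappa$ for every $\ell\in\Ls$.

Suppose that $U$ has a generator of dimension $d$. By the Cayley--Hamilton theorem, a single monic polynomial of degree $d$ in $S$ annihilates all the sequences $(\rho^tw_t^v)_{t\ge1}$. It must have a zero of multiplicity at least $\kappa+1$ at $\rho\mu_\ell$ for each $\ell\in\Ls$. These points are distinct, so $d\ge(\kappa+1)|\Ls|$.
\end{proof}

The smallest instance already shows that Proposition~\ref{prop:easy}(iii) is sharp up to an additive constant.

\begin{corollary}\label{cor:example}
For every $m\ge10$ there are an $\eta$-close game of dimension $m$ and an initial mean from which equilibria exist and all have order at least $2m-16$.
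\end{corollary}

\begin{proof}
Take $n=b=1$ and $\kappa=m-9$, and make each of the two symbols a clause. The dimension is $m$ by \eqref{eq:m}, and $\tau=2$. Apply Lemma~\ref{lem:exist} and Proposition~\ref{prop:sound}.
\end{proof}

For the main theorem we use the following result of Holmerin \cite{hol}; see also \cite[Sec.~3]{sak}. \emph{For every fixed $\delta>0$, it is NP-hard to distinguish $4$-uniform hypergraphs on $n$ vertices that have a $2$-coloring with no monochromatic edge from those in which every set of at least $\delta n$ vertices contains an edge.}

\begin{theorem}\label{thm:order}
Given an $\eta$-close game of dimension $m$ and an initial mean $\nu_0\in\{0,1\}^m$, it is NP-hard to distinguish the following cases:
\begin{itemize}
\item[(a)] the game has a linear equilibrium $F$ with $\|F\|\le\eta/2$;
\item[(b)] every equilibrium from $\nu_0$ has order greater than $(2-\eta)m$.
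\end{itemize}
This holds for games in which an equilibrium from $\nu_0$, with a generator of dimension at most $2m$, can be computed in polynomial time.
\end{theorem}

\begin{proof}
Put $\delta=\eta/4$ and take a hypergraph on $[n]$ with $r\ge1$ edges. Let $b=1$ and $\kappa=k=\lceil20r/\delta\rceil$. For each edge $e$, introduce the clauses $e\times\{1\}$ and $e\times\{2\}$. Form the game of this clause system, with $\nu_0=\nu^\circ$. The reduction takes polynomial time, and Lemma~\ref{lem:exist} gives the last assertion. By \eqref{eq:m},
\[
m=n(k+1)+20r\le(1+\delta)\,n(k+1).
\]

Suppose that $v\mapsto q(v)$ is a $2$-coloring with no monochromatic edge. Then $\{(v,q(v)):v\in[n]\}$ is a hitting set with one symbol in each group. Proposition~\ref{prop:complete} gives (a).

Suppose instead that every set of at least $\delta n$ vertices contains an edge. For a hitting set $\Ls$ and $q\in\{1,2\}$, the set $\{v:(v,q)\notin\Ls\}$ contains no edge. Hence $\tau>2(1-\delta)n$. By Proposition~\ref{prop:sound}, every equilibrium from $\nu^\circ$ has order greater than
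\[
2(1-\delta)\,n(k+1)\ge\frac{2(1-\delta)}{1+\delta}\,m\ge(2-\eta)m.\qedhere
\]
\end{proof}

In these games a proposed rational generator of dimension $d$ can be verified in polynomial time. By the Cayley--Hamilton theorem it suffices to check the initial value and \eqref{eq:mfe} for $t<d$, and boundedness follows from Lemma~\ref{lem:exist}. It is therefore NP-hard to \emph{find} a generator of dimension at most $(2-\eta)m$ for an equilibrium from $\nu_0$, even under the promise (a).

Smooth nonlinear generators do not escape the bound in case (b) of the reduction. Let $f:\RR^d\to\RR^d$ and $g:\RR^d\to\RR^m$ vanish at $0$ and be differentiable there, with $g'(0)$ surjective. Suppose that $(g(f^t(\xi)))_{t\ge0}$ is an equilibrium for all $\xi$ near $0$. The sum in \eqref{eq:mfe} is finite, so we may differentiate at $\xi=0$. Thus $(g'(0)f'(0)^t\xi)_{t\ge0}$ solves \eqref{eq:mfe} for every $\xi$. Choosing $g'(0)\xi=\nu^\circ$ gives $d>(2-\eta)m$.

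\subsection{Approximate linear equilibria}

A learning algorithm returns only an approximation of $F$, and in Theorem~\ref{thm:order} the scale $\rho$ is exponentially small. We now use a clause system for which $\rho$ and $1/\sigma$ are of constant size.

Take a graph on $[n]$ with maximum degree at most $4$. Deciding whether such a graph is $3$-colorable is NP-complete \cite{gjs}. Let $b=2$, $\kappa=1$, $k=2$ and $\Delta=4$. The clauses are $\{(v,4)\}$ for each vertex $v$, and $\{(v,q),(v',q)\}$ for each edge $vv'$ and each $q\in\{1,2,3\}$.

If $v\mapsto q(v)$ is a proper $3$-coloring, then the symbols other than the $(v,q(v))$ form a hitting set with $3=k+1$ symbols in each group. Conversely, suppose that a hitting set omits a symbol from every group. Choosing one omitted symbol in each group gives a proper $3$-coloring.

In the rest of this section, $O(\cdot)$ hides constants that depend only on $\eta$. The number $\rho$ depends only on $\eta$. Each row and column of $E$ has $O(1)$ nonzero entries, each of size $O(1)$, so $1/\sigma=O(1)$. Also $n\le m=O(n)$.

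For $\ell\in V_v$, let $u_\ell\in\RR^m$ equal $(1,\mu_\ell^{-1},\mu_\ell^{-2})$ on the three coordinates of $w^v$ and zero elsewhere. Define
\[
r_\ell(F):=\|(F/\rho-\mu_\ell I)u_\ell\|.
\]
The next lemma lets us read a coloring from these numbers.

\begin{lemma}\label{lem:robust}
(i) For every $F\in\RR^{m\times m}$, each group contains a symbol with $r_\ell(F)>1/100$.

(ii) If $\|F\|\le1$ and $\|F-\Ts(F)\|\le\epsilon$, then each clause contains a symbol with $r_\ell(F)=O(n^6\epsilon^{1/8})$. If $\epsilon=0$, this holds without the bound on $\|F\|$.
\end{lemma}

\begin{proof}
Write $\hat F=F/\rho$.

(i) For $\ell\in V_v$, put $a_\ell=\mu_\ell^2/\chi_v'(\mu_\ell)$. Since $|\chi_v'(\mu_\ell)|\ge2$, we have $\sum_\ell|a_\ell|\le50$. By Lagrange interpolation, $\sum_\ell\mu_\ell^j/\chi_v'(\mu_\ell)$ is $0$ for $j=0,1,2$ and is $1$ for $j=3$. Hence $\sum_\ell a_\ell u_\ell=0$, while $\sum_\ell a_\ell\mu_\ell u_\ell$ is a unit vector. It follows that $\sum_\ell|a_\ell|\,r_\ell(F)\ge1$.

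(ii) Since $r_\ell(F)=O(1)$, we may assume that $n^6\epsilon^{1/8}$ is below a small constant. For a unit vector $u$, put $Y_t=\hat F^tu$. Define signals by $y^i_t=Y_t^{i,0}$ for $t\ge0$ and $y^i_{-a}=u^{i,a}$. Only $O(1)$ time steps will be used. For these, the defect in the proof of Lemma~\ref{lem:realize} is
\[
\delta_t=\rho^{-t}(F-\Ts(F))F^{t-1}u=O(\epsilon).
\]
By \eqref{eq:def1}, $Y_t^{i,a}=y^i_{t-a}+O(\epsilon)$. By \eqref{eq:def0} and $1/\sigma=O(1)$, the signals satisfy each of \eqref{eq:x}--\eqref{eq:w} up to $O(\epsilon)$.

Fix a clause $c$ and let $\omega(\zeta)=\prod_{\ell\in c}(\zeta-\mu_\ell)^4$. Since $d_\ell\le4$, equation \eqref{eq:x} gives $(\omega(S)x^{\ell,j})_1=O(\epsilon)$ for $\ell\in c$. Then \eqref{eq:z} gives $(\omega(S)z^c)_0=O(\epsilon)$. This holds for every unit $u$, so one row of $\omega(\hat F)$ has norm $O(\epsilon)$. The least singular value of a product of square matrices is at least the product of their least singular values, and $\omega$ has at most eight factors. Hence there are $\ell\in c$ and a unit vector $u$ with
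\[
\|(\hat F-\mu_\ell I)u\|\le\theta,\qquad\epsilon\le\theta=O(\epsilon^{1/8}).
\]

We show that this $u$ is nearly a multiple of $u_\ell$. Write $\mu=\mu_\ell$ and let $\ell\in V_v$. We have $Y_t=\mu^tu+O(\theta)$, and \eqref{eq:def1} at $t=1$ gives $\mu u^{i,a}=u^{i,a-1}+O(\theta)$. Thus $y^i_t=\mu^ty^i_0+O(\theta)$, including at the negative times. Substitution in \eqref{eq:x}--\eqref{eq:w} at $t=1$ gives, for all $\ell'$, $j$, $c'$ and $v'$,
\begin{align}
(\mu-\mu_{\ell'})\,x_0^{\ell',j}&=x_0^{\ell',j+1}+O(\theta),\label{eq:ax}\\
z_0^{c'}&=\mu\sum_{\ell'\in c'}x_0^{\ell',j(\ell',c')}+O(\theta),\label{eq:az}\\
\mu^{-2}\chi_{v'}(\mu)\,w_0^{v'}&=\sum_{\ell'\in V_{v'}}x_0^{\ell',1}+O(\theta).\label{eq:aw}
\end{align}

For $\ell'\ne\ell$ we have $|\mu-\mu_{\ell'}|\ge1/(2n)$. Downward induction on $j$ in \eqref{eq:ax} gives $x_0^{\ell',j}=O(n^4\theta)$. For $\ell'=\ell$, the same equation gives $x_0^{\ell,j}=O(\theta)$ when $j\ge2$. Since $\chi_v(\mu)=0$, equation \eqref{eq:aw} with $v'=v$ gives $x_0^{\ell,1}=O(n^4\theta)$. Equation \eqref{eq:az} now gives $z_0^{c'}=O(n^4\theta)$. Finally, for $v'\ne v$ we have $|\chi_{v'}(\mu)|\ge1/(16n)$, so $w_0^{v'}=O(n^5\theta)$.

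Since $m=O(n)$, these bounds imply
\[
\|u-w_0^vu_\ell\|=O(n^6\theta).
\]
We may assume that the right side is at most $1/2$. As $\|u_\ell\|\le2$, this forces $|w_0^v|\ge1/4$. Therefore $r_\ell(F)=O(n^6\theta)$. If $\epsilon=0$, every error term above is zero, and the bound on $\|F\|$ is not used.
\end{proof}

\begin{theorem}\label{thm:approx}
There is $\epsilon_0>0$, depending only on $\eta$, such that the following tasks are NP-hard for $\eta$-close games of dimension $m$.

(i) Distinguish games with a linear equilibrium of norm at most $\eta/2$ from games in which
\[
\|F-\Ts(F)\|>\epsilon_0m^{-48}\quad\text{whenever }\|F\|\le1.
\]

(ii) Given a game that has a linear equilibrium of norm at most $\eta/2$, find a matrix within distance $\epsilon_0$ of some fixed point of $\Ts$.

Unless NP${}={}$RP, no randomized polynomial-time algorithm performs task (ii) with probability at least $2/3$.
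\end{theorem}

\begin{proof}
Use the game of the graph above. If the graph is $3$-colorable, Proposition~\ref{prop:complete} provides a linear equilibrium of norm at most $\eta/2$.

For a matrix $F$, let $\Ls(F)=\{\ell:r_\ell(F)\le1/100\}$. This set is computable in polynomial time from a rational $F$. By Lemma~\ref{lem:robust}(i), it omits a symbol from every group. Whenever it is a hitting set, it therefore yields a proper $3$-coloring.

Choose $\epsilon_0\le\rho/200$ so small that the bound in Lemma~\ref{lem:robust}(ii) is at most $1/100$ for $\epsilon=\epsilon_0m^{-48}$. This is possible because $n\le m$. If $\|F\|\le1$ and $\|F-\Ts(F)\|\le\epsilon_0m^{-48}$, then $\Ls(F)$ is a hitting set and the graph is $3$-colorable. This proves (i).

Now let $\|F-F^*\|\le\epsilon_0$ for a fixed point $F^*$. By Lemma~\ref{lem:robust}(ii), each clause contains a symbol with $r_\ell(F^*)=0$. For this symbol, $r_\ell(F)\le2\epsilon_0/\rho\le1/100$. So $\Ls(F)$ yields a coloring, which proves (ii). A coloring can be checked, so a randomized algorithm for (ii) would place $3$-colorability of these graphs in RP.
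\end{proof}

Theorem~\ref{thm:approx} gives the algorithm the entire model. It applies in particular to learning algorithms, since their finite-precision samples and the state aggregator of \cite{src} can be simulated from the model. By Proposition~\ref{prop:easy}(i), if $T_P\le1-\eta$ then $O(\eta^{-1}\log(1/\epsilon))$ evaluations of $\Ts$ find the linear equilibrium to accuracy $\epsilon$. For general $\Gamma$, the constant $1$ in Assumption~\ref{asm} therefore cannot be raised by any polynomial-time algorithm, unless NP${}={}$RP.

\section{Concluding Remarks}
\label{sec:conc}

We have determined the worst-case cost of making a non-stationary LQ-MFG causal when agents track a linear image of the mean field. Under contraction, $m$ added state variables suffice and the corresponding matrix is easy to compute. Arbitrarily close to contraction, nearly $2m$ may be necessary, and saving any fixed fraction of them is NP-hard even when $m$ would do. Methods for general games should therefore allow a generator of dimension $2m$, such as the mean field together with its costate.

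Two questions remain open. Theorem~\ref{thm:order} concerns exact generators and Theorem~\ref{thm:approx} concerns dimension $m$, so the complexity of inverse-polynomial approximation in intermediate dimensions is not settled here. Our matrices $C_Z\Gamma$ are also not symmetric, and the results do not cover the symmetric case.

\end{document}
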